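# Calibrated Quantization of Prior Probabilities for Collaborative Distributed Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies teams of $N$ agents that quantize a prior probability to $K$ levels each and act on a weighted average of the results. Diverse quantizers are known to match identical quantizers with $N(K-1)+1$ levels, but in that design the agents' representation points need not be the probabilities that their categories actually carry. Here every agent is required to be calibrated, and the order of the minimum mean Bayes risk error is determined for each fixed $N$. When the likelihood ratio has a sufficiently heavy tail, the team is worth $\Theta(K^{2N/(N+1)})$ identical levels. Exact orders for lighter tails, including Gaussian likelihoods, are obtained for uniformly distributed priors. When the Bayes risk has positive continuous curvature, arbitrarily large teams saturate at $\Theta(K^2)$ levels, with a constant given by a variational formula. In that case calibrated interval quantizers retain the $N(K-1)+1$ equivalence asymptotically if and only if $N=o(K)$.

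## I. Introduction

Consider a committee of $N$ agents that repeatedly votes on whether an object is in state $h_0$ or $h_1$. The prior probability of $h_0$ varies from object to object, and each agent can remember only $K$ categories of objects. Before observing anything, the agents announce the probabilities they attach to the object's category and design a decision rule for a weighted average of the announcements.

Rhim, Varshney, and Goyal [1] introduced this model and showed that diversity pays. They design one quantizer with $N(K-1)+1$ levels, distribute its cell boundaries among the agents, and solve linear equations for the agents' representation points. These points need not be the agents' beliefs. For example, to reproduce the uniform three-level quantizer with outputs $\frac16,\frac12,\frac56$, two agents take the boundaries $\frac13$ and $\frac23$. If priors are uniformly distributed and each agent reports the frequency of $h_0$ in its category, the averages are $\frac14,\frac12,\frac34$. The team reaches its target only if someone misreports.

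We ask what diversity is worth when nobody misreports. An agent is *calibrated* if each of its representation points is the conditional probability of $h_0$ given the category. This is the centroid condition that an optimal single agent satisfies [2], and it is what an agent learns from its own experience.

A main result is that, for sufficiently heavy-tailed likelihood ratios, the least mean Bayes risk error (MBRE) of a calibrated team has order
$$K^{-4N/(N+1)}.$$
For every $N\ge2$ this is polynomially smaller than the order $K^{-2}$ attained in [1] without calibration. The gain comes from categories that are not intervals. The exponent stays below $4$ because averaging calibrated reports pulls extreme priors toward the middle. The cost of that pull depends on how much extreme priors matter to the test, and we find the exact order in four tail regimes. We also find the sharp constant for large teams. In the simplest case, an unlimited number of calibrated agents is worth $\frac{9}{4\pi}K^2$ levels.

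That a weighted average of distinct calibrated forecasts is underconfident was shown by Ranjan and Gneiting [3] and extended in [4]. Those results are qualitative. Averages of shifted interval partitions are the averaged shifted histograms of Scott [5] and the purely random forests analyzed by Arlot and Genuer [6]. For particular random partitions, [6] finds squared bias of order $K^{-4}$ away from the boundary. Our construction in Section V is a companded version of theirs, while our converses cover all partitions. The saturation is akin to Korovkin's for positive operators [7].

Non-interval cells and averaging decoders are familiar in multiple description coding [8]–[10], and the first inequality of Theorem 2 is a form of the central-versus-side distortion tradeoff found there. The new constraint here is that the averaged values must be exact centroids. To meet it, we adapt the triangular dither of [11] to several lattices at once.

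Section II describes the model. Section III proves matching bounds for teams of fixed size, and Section IV applies them to exponential and Gaussian likelihoods. Section V treats interval cells and large teams. Section VI concludes.

## II. Distributed Detection and Pooling Model

An object is in state $h_0$ with probability $p$, which is a realization of a random variable $P$. The density $f$ of $P$ is positive and continuously differentiable on $[0,1]$. Agents apply a common threshold to conditionally iid observations, and their votes are fused by an $L$-out-of-$N$ rule. The error costs are $c_{10}$ and $c_{01}$.

Let $R(p)$ be the least Bayes risk of the team when $p$ is known. It is concave. We assume that $R'$ is absolutely continuous on $[0,1]$ and write $w=-R''$. A rule designed for prior $a$ incurs the Bayes risk error
$$d(p,a)=R(a)+R'(a)(p-a)-R(p)=\int_a^p(p-t)\,w(t)\,dt. \tag{1}$$

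Agent $i$ has a fixed weight $u_i>0$, with $\sum_i u_i=1$. Its quantizer is a measurable map $q_i:[0,1]\to[0,1]$ with at most $K$ values. Minimizing the perceived common risk of [1] amounts to designing the rule for the pooled prior $\bar q=\sum_i u_iq_i$. With $Q_i=q_i(P)$ and $\bar Q=\bar q(P)$, the MBRE is
$$D=\mathbb E\,d(P,\bar Q).$$
The team is **calibrated** if $\mathbb E[P\mid Q_i]=Q_i$ for all $i$. It is **regular** if all cells are intervals. Let $D^{\rm cal}(K)$ be the infimum of $D$ over calibrated teams.

Let $D^{\rm id}(M)$ be the minimum MBRE with identical $M$-level quantizers. In all cases below, $D^{\rm id}(M)\asymp M^{-2}$. A team with MBRE $D$ is therefore worth about $D^{-1/2}$ levels.

Write $\bar p=\min(p,1-p)$. We consider two families of tail profiles:

- the power profiles $W(t)=t^\beta$, with $\beta>-1$;
- the lognormal profiles $W(t)=\exp(-\kappa\log^2\min(t,1))$, with $\kappa>0$.

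The test **has profile $W$** if $w(p)\le CW(C\bar p)$ on $(0,1)$, and $w(p)\ge cW(c\bar p)$ near at least one endpoint. Throughout, $c$ and $C$ are positive constants that may change from line to line. In Section III they depend only on $N$, the weights, $f$, and $w$.

## III. Calibrated Quantization of Prior Probabilities

### A. Shrinkage of the Pooled Prior

Let $V_K$ be the least mean squared error of a $K$-level quantizer for $P$, and define
$$G(t)=\int_0^t(\bar q(p)-p)f(p)\,dp .$$

**Theorem 1.** *For a calibrated team of any size, $G=\sum_iu_iG_i$, where*
$$G_i(t)=\mathbb E\big[\,|Q_i-P|\;\mathbf 1\{\min(P,Q_i)\le t<\max(P,Q_i)\}\big]. \tag{2}$$
*In particular, $G\ge0$ and $G(0)=G(1)=0$. Moreover,*
$$\mathbb E[(P-\bar Q)(P-\mathbb EP)]\ge V_K,\qquad \mathbb E(P-\bar Q)^2\ge \frac{V_K^2}{\operatorname{var}P}. \tag{3}$$

*Proof.* By calibration, $Q_i-P$ is orthogonal to every function of $Q_i$. Hence
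$$\mathbb E[(Q_i-P)\mathbf 1\{P\le t\}]=\mathbb E[(Q_i-P)(\mathbf 1\{P\le t\}-\mathbf 1\{Q_i\le t\})]=G_i(t).$$
Likewise, $\mathbb E[(P-Q_i)(P-\mathbb EP)]=\mathbb E(P-Q_i)^2\ge V_K$. Average over $i$ and apply the Cauchy–Schwarz inequality. ∎

Individual errors can cancel at most values of $p$, but their contributions to $G$ cannot. For uniform $P$, (3) gives $\mathbb E(P-\bar Q)^2\ge 1/(12K^4)$, whatever the size of the team.

### B. Limits on a Team of Fixed Size

Wide categories overlap in more ways, but they produce more shrinkage. The cost of shrinkage for categories of width $\sigma\in(0,1]$ turns out to be
$$\Omega(\sigma)=\begin{cases}\sigma^4,&\beta<1,\\ \sigma^4/\log(e/\sigma),&\beta=1,\\ \sigma^{3+\beta},&\beta>1,\\ W(\sigma),&\text{lognormal profile.}\end{cases}$$

**Theorem 2.** *Let $N\ge2$, and let the test have one of these profiles. For every calibrated team there is a $\sigma\in(0,1]$ such that*
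$$D\ge cK^{-2N}\sigma^{2-2N}\qquad\text{and}\qquad D\ge c\,\Omega(c\sigma). \tag{4}$$

*Proof.* Reflecting $p$ if necessary, fix $\delta\le1/6$ such that $w(p)\ge cW(cp)$ on $(0,6\delta]$. If $\beta<0$, this also holds with $\beta=0$, so we may take $W$ nondecreasing. Put
$$J=[\delta,5\delta],\qquad J'=[2\delta,4\delta],\qquad \sigma^2=\max_J G.$$
By (2),
$$\mathbb E\big[\min(|Q_i-P|,\delta)^2;\ P\in J'\big]\le\int_JG_i\le 4\delta\sigma^2/u_i. \tag{5}$$
In particular, $\sigma>0$.

*First inequality.* Suppose that $\bar q$ takes at most $M$ values on a set $B\subset J'$ of measure at least $\delta/4$. On at least half of $B$, the distance from $p$ to all these values is at least $\delta/(16M)$. Since $w\ge c$ on $J$, it follows that $D\ge cM^{-2}$. It suffices to find such a $B$ with $M\le CK^N\sigma^{N-1}$.

By (5) and Markov's inequality, there is a constant $C_1$ with the following property. If $\rho=C_1\sigma\le\delta$, then $|q_i(p)-p|\le\rho$ for all $i$ and all $p\in J'$ outside a set of measure $\delta/4$. If instead $\rho>\delta$, take $B=J'$ and $M=K^N$.

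For $\rho\le\delta$, place $n=\lfloor2\delta/\rho\rfloor\ge\delta/\rho$ consecutive blocks of length $\rho$ in $J'$. There are at most $NK$ representation points, and each is within distance $\rho$ of at most four blocks. Thus at least half the blocks have at most $8NK/n$ representation points within distance $\rho$. Let $B$ be the union of those blocks with the exceptional set removed. Its measure is at least $\delta/4$, and on it $\bar q$ takes at most
$$n(8NK/n)^N\le CK^N\sigma^{N-1}$$
values.

*Second inequality.* Choose $t\in J$ with $G(t)=\sigma^2$. For $p\le t$, let $y(p)=\min\{(\bar q(p)-p)_+,\delta\}$. Since $y\ge\delta(\bar q-p)_+$, we have $\int_0^ty\ge2\eta^2$, where $\eta=c\sigma$ for a small constant $c$. By (1),
$$d(p,\bar q(p))\ge\int_{p+y/2}^{p+y}(x-p)w(x)\,dx\ge cy^2\,W\big(c(p+y/2)\big).$$
The points with $p+y/2<\eta$ contribute at most $\eta^2$ to $\int y$. At all other points, $p+y/2\ge\max(p,\eta)$. Cauchy–Schwarz on those points gives
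$$\eta^4\le CD\int_0^1\frac{dp}{W(c\max(p,\eta))}.$$
In the four cases, the integral is at most $C$, $C\log(e/\eta)$, $C\eta^{1-\beta}$, and $1/W(c\eta)$, respectively. In the lognormal case, $W(x/A)\le x^{2\kappa\log A}W(x)$ for $x\le1\le A$, so the factor $\eta^4$ can be absorbed by reducing the constant inside $W$. ∎

### C. Quantizer Design

We first construct randomized labels on the whole real line. Their weighted average is very accurate, and each label is exactly calibrated for Lebesgue measure.

**Theorem 3.** *For $N\ge2$ there is a constant $C_0\ge1$ with the following property. For every $\sigma>0$ and integer $m\ge1$, there is a randomized map from $p\in\mathbb R$ to labels $(A_1,\dots,A_N)$ such that:*

1. *$A_i\in\tau_i\mathbb Z$, where $\tau_i\ge\sigma/(C_0m)$;*
2. *$|A_i-p|\le\sigma$ and $|\sum_iu_iA_i-p|\le\sigma m^{-N}$;*
3. *the probability $\psi_{i,z}(p)$ that $A_i=z$ satisfies $\int(p-z)\psi_{i,z}(p)\,dp=0$ for all $i$ and $z$.*

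*Proof.* Set
$$\tau=\frac{\sigma}{C_0m},\qquad \epsilon=\tau m^{1-N},\qquad v_i=m^{N-i}(m+1)^{i-1},\qquad \tau_i=\frac{\epsilon v_i}{u_i}.$$
Then $\tau\le\tau_i\le2^N\tau/u_i$. Let $\Lambda=\prod_i\tau_i\mathbb Z$. Since $v_1$ and $v_N$ are coprime, $u\cdot\Lambda=\epsilon\mathbb Z$.

Let $\mathcal H=\{y:u\cdot y=0\}$, and let $\Pi a=a-(u\cdot a)(1,\dots,1)$ be the projection onto $\mathcal H$ along the diagonal. With $e_j$ the coordinate vectors, consider $N+1$ lattices of full rank in $\mathcal H$:

- $\Gamma_0\subset\Lambda\cap\mathcal H$ has basis $(m+1)\tau_je_j-m\tau_{j+1}e_{j+1}$, for $1\le j<N$.
- For $1\le i\le N$, the lattice $\Gamma_i=\Pi(\Lambda\cap\{a_i=0\})$ has basis $\tau_j\Pi e_j$, for $j\ne i$.

All these basis vectors have length $O(m\tau)$, with a constant depending only on $N$ and $u$.

Let $Z$ be a sum of $2(N+1)$ independent random vectors, two of them uniform on the centered basis parallelotope of each lattice. Then $\mathbb EZ=0$, and $\|Z\|_\infty\le\sigma/2$ if $C_0$ is large enough. The density $\Psi_0$ of $Z$ is continuous. For each of the lattices $\Gamma$ and every $y\in\mathcal H$, we claim that
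$$\sum_{l\in\Gamma}\Psi_0(y+l)=\frac1{\det\Gamma},\qquad\sum_{l\in\Gamma}(y+l)\Psi_0(y+l)=0. \tag{6}$$

To see this, let $\nu$ be the uniform density on the half-open parallelotope of $\Gamma$. Its $\Gamma$-translates sum to $1/\det\Gamma$. Hence the $\Gamma$-translates of $\nu*\lambda$ sum to $\int\lambda/\det\Gamma$ for any integrable $\lambda$. Now write $\Psi_0=\nu*\nu*\mu$, with $\mu$ the density of the remaining summands. This gives the first identity. Also,
$$y\Psi_0=\nu*\big[2(y\nu)*\mu+\nu*(y\mu)\big],$$
and the bracket has integral $\mathbb EZ=0$. This gives the second.

Since $\Gamma_0$ has finite index in $\Lambda\cap\mathcal H$, a constant multiple $\Psi$ of $\Psi_0$ sums to one over every coset of $\Lambda\cap\mathcal H$ in $\mathcal H$. For $p\in[(n-\frac12)\epsilon,(n+\frac12)\epsilon)$, choose the label vector $a\in\Lambda$ among those with $u\cdot a=n\epsilon$, with probability $\Psi(\Pi a)$. Properties 1 and 2 follow. For property 3,
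$$\int(p-z)\psi_{i,z}(p)\,dp=\epsilon\sum_{a\in\Lambda:\,a_i=z}(u\cdot a-a_i)\Psi(\Pi a)=-\epsilon\sum_{a\in\Lambda:\,a_i=z}(\Pi a)_i\Psi(\Pi a).$$
Here $\Pi a$ runs once through a coset of $\Gamma_i$, so the sum vanishes by (6). ∎

Next we apply these labels to a part $r(p)^2\,dp$ of the ensemble. Each agent reports the true centroid of its label under this measure. The *cost* of the part is its contribution to the MBRE.

**Theorem 4.** *Let $r\ge0$ be bounded and measurable on $\mathbb R$, and let it vanish outside a closed interval $I\subset[0,1]$. For $\sigma\le|I|$, each agent uses at most $4C_0m|I|/\sigma$ labels, and the cost is at most*
$$\sigma^2\int_{\mathbb R}w^*(x)\big[m^{-2N}r(x)^2+4\,\omega(x)^2\big]dx. \tag{7}$$
*Here $\omega(x)$ is the oscillation of $r$ on $[x-2\sigma,x+2\sigma]$, and $w^*(x)$ is the supremum of $w$ on $I\cap[x-4\sigma,x+4\sigma]$, or zero if that set is empty.*

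*Proof.* The count follows from properties 1 and 2 of Theorem 3.

Fix a label $z$ of Agent $i$ with positive mass, and write $\psi=\psi_{i,z}$. Let its centroid be $z+b_{i,z}$. Put $\tilde r^2=\int r^2\psi/\int\psi$, and let $\omega_z$ be the oscillation of $r$ on $[z-\sigma,z+\sigma]$. Property 3 gives
$$b_{i,z}\,\tilde r^2\!\int\psi=\int(p-z)(r^2-\tilde r^2)\psi .$$
On the support of $\psi$ we have $|r-\tilde r|\le\omega_z$. Also $\int(r+\tilde r)\psi\le2\tilde r\int\psi$ by Cauchy–Schwarz. Therefore $|b_{i,z}|\le2\sigma\omega_z/\tilde r$, or equivalently
$$b_{i,z}^2\int r^2\psi\le4\sigma^2\omega_z^2\int\psi. \tag{8}$$

The pooled prior lies in $I$ and within $2\sigma$ of $p$. By (1) and property 2, the Bayes risk error is at most
$$\sup_{I\cap[p-2\sigma,\,p+2\sigma]}w\;\cdot\;\Big(\sigma^2m^{-2N}+\sum_iu_ib_{i,A_i}^2\Big).$$
The first term gives the first term of (7). For $p,x\in[z-\sigma,z+\sigma]$, the supremum is at most $w^*(x)$, and $\omega_z\le\omega(x)$. By (8), label $z$ therefore contributes at most $4u_i\sigma^2\int w^*\omega^2\psi_{i,z}$. Sum over $z$ and $i$, using $\sum_z\psi_{i,z}=1$. ∎

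Parts can be combined. If $f=\sum_jr_j^2$ is a finite sum, assign the object to part $j$ with probability $r_j(p)^2/f(p)$, and include $j$ in every agent's label. The numbers of labels add, and so do the costs.

The randomization can then be removed. The Dvoretzky–Wald–Wolfowitz theorem [12] concerns finitely many nonatomic finite measures and finitely many nonnegative measurable functions summing to one. It provides a measurable partition whose indicator functions have the same integrals as those functions under each measure. Apply it to $f\,dp$, $pf\,dp$, and the probabilities of the joint labels. All centroids are unchanged. So is the MBRE, because $d(p,a)+R(p)$ is affine in $p$.

### D. Minimum Mean Bayes Risk Error

**Theorem 5.** *Fix $N\ge2$ and the weights. If the test has a power profile with $\beta<1$, then as $K\to\infty$,*
$$D^{\rm cal}(K)\asymp K^{-4N/(N+1)}.$$
*For the other profiles and uniformly distributed $P$,*
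$$D^{\rm cal}(K)\asymp\begin{cases}K^{-4N/(N+1)}(\log K)^{-(N-1)/(N+1)},&\beta=1,\\[2pt] K^{-2N(\beta+3)/(2N+\beta+1)},&\beta>1,\\[2pt] K^{-2N}\exp\!\big(2(N-1)\sqrt{(2N/\kappa)\log K}\,\big),&\text{lognormal profile.}\end{cases}$$
*The lower bounds hold for every $f$. So does the upper bound $O(K^{-4N/(N+1)})$, for every profile.*

*Proof.* Let $\sigma_K$ solve $\Omega(\sigma)=K^{-2N}\sigma^{2-2N}$, and let $\Delta_K$ be the common value. Solving this equation shows that $\Delta_K$ has the stated order in each case, and that $K\sigma_K\to\infty$. In the lognormal case, $x=\log(1/\sigma_K)$ satisfies $\kappa x^2+(2N-2)x=2N\log K$, so $x=\sqrt{(2N/\kappa)\log K}+O(1)$.

*Lower bound.* Use the second inequality of (4) if $c\sigma\ge\sigma_K$, and the first otherwise. Either way, $D\ge c\Delta_K$.

*A design for every profile.* For $j\in\mathbb Z$, let $I_j$ be the interval on which $|\log\frac p{1-p}-j|\le1$. On $I_j$ put
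$$\chi_j(p)=\cos\Big(\frac\pi2\Big(\log\frac p{1-p}-j\Big)\Big),$$
and put $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ on $(0,1)$ and $|I_j|\asymp e^{-|j|}$. On $I_j$, both $w$ and the Lipschitz constant of $\chi_j$ are $O(e^{|j|})$.

Suppose that $0\le r\le C$, that $r$ has Lipschitz constant at most $Ce^{|j|}$ on each $I_j$, and that $r$ vanishes on $I_j$ for $|j|<j_0$. Apply Theorem 4 to $r\chi_j$ with
$$m_j=\big\lfloor(c_1Ke^{-|j|/4})^{1/(N+1)}\big\rfloor,\qquad\sigma=|I_j|\,m_j^{-N},$$
for those $j$ with $m_j\ge1$. This part uses at most $4C_0m_j^{N+1}$ labels. By (7), it costs at most
$$Ce^{-2|j|}m_j^{-4N}\le Ce^{-|j|}K^{-4N/(N+1)}.$$
The parts with $m_j=0$ have total mass $O(K^{-4})$. Give them one common label, which costs $O(K^{-4})$ because $d$ is bounded. For a small constant $c_1$ and large $K$, the measure $r^2\,dp$ is thus handled with at most $K/2$ labels at cost
$$O\big(e^{-j_0}K^{-4N/(N+1)}+K^{-4}\big). \tag{9}$$
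Taking $r=\sqrt f$ and $j_0=0$ proves the general upper bound and settles the case $\beta<1$.

*Uniform $P$, with $\beta>1$ or a lognormal profile.* Apply Theorem 4 with
$$I=[0,1],\qquad r=\mathbf 1_I,\qquad \sigma=c_2\sigma_K,\qquad m=\lfloor K\sigma/(4C_0)\rfloor.$$
The oscillation $\omega$ vanishes except within $2\sigma$ of the endpoints. There $w^*\le CW(\sigma_K)$ if the constant $c_2$ is small enough. The cost is
$$O\big(\sigma^2m^{-2N}+\sigma_K^3W(\sigma_K)\big)=O(\Delta_K).$$

*Uniform $P$, with $\beta=1$.* Put $\sigma=\sigma_K$ and $\lambda=\log(1/\sigma)$. Define
$$\vartheta(p)=\frac\pi2\min\Big\{1,\ \frac2\lambda\big(\log(\bar p/\sigma)\big)_+\Big\},$$
and split $f=\sin^2\vartheta+\cos^2\vartheta$.

Apply Theorem 4 to $r=\sin\vartheta$ on $[0,1]$, with $m=\lfloor K\sigma/(8C_0)\rfloor$. This uses at most $K/2$ labels. For $-2\sigma\le x\le\frac12$,
$$\omega(x)\le\frac{C\sigma}{\lambda\max(x,\sigma)},\qquad w^*(x)\le C\max(x,\sigma),$$
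and symmetric bounds hold for $x\ge\frac12$. The cost is $O(\sigma^2m^{-2N}+\sigma^4/\lambda)=O(\Delta_K)$.

The function $r=\cos\vartheta$ vanishes for $\bar p\ge\sqrt\sigma$, so (9) applies to it with $e^{-j_0}=O(\sqrt\sigma)$. Its cost is $o(\Delta_K)$. ∎

The proofs use the test only through (1). They therefore apply, after an affine change of variable, to ensembles supported on a subinterval of $(0,1)$. If $w$ is positive and continuous on that closed subinterval, then $\beta=0$.

## IV. Examples

In this section $P$ is uniform. As shown in [1], the team's vote is a threshold test on the $L$th largest observation. Let $\phi_0,\phi_1$ be the densities of that order statistic under the two hypotheses, and let $\ell=\log(\phi_1/\phi_0)$. Since $R'$ is $c_{10}$ times the false alarm probability minus $c_{01}$ times the miss probability,
$$w(p)=\frac{c_{10}\phi_0(y)+c_{01}\phi_1(y)}{p(1-p)\,\ell'(y)},\qquad\text{where }\ \ell(y)=\log\frac{pc_{10}}{(1-p)c_{01}}. \tag{10}$$
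Where no such threshold $y$ exists, $w(p)=0$.

### A. Exponential Likelihoods

Let the observations be exponential with rates $s_0>s_1$. Then $\phi_j(y)\propto e^{-Ls_jy}(1-e^{-s_jy})^{N-L}$, and
$$\ell'(y)=L(s_0-s_1)+(N-L)\Big[\frac{s_1}{e^{s_1y}-1}-\frac{s_0}{e^{s_0y}-1}\Big].$$
The bracket is positive and bounded, so $\ell'\asymp1$. Since $\ell(0+)$ is finite, $w$ vanishes near $p=0$. As $p\to1$, we have $1-p\asymp e^{-L(s_0-s_1)y}$. Thus (10) gives a power profile with
$$\beta=\frac{2s_1-s_0}{s_0-s_1}$$
for every fusion rule. The change of regime in Theorem 5 occurs at $s_0/s_1=3/2$.

The example in [1] has $N=5$, $s_0=2$, and $s_1=1$. Its optimal calibrated team is worth $\Theta(K^{5/3})$ levels, compared with $5K-4$ for the design of [1].

### B. Gaussian Likelihoods

Let the signals be $0$ and $\mu>0$, in standard normal noise with cdf $\Phi$. Then $\phi_0\propto\Phi^{N-L}(1-\Phi)^{L-1}\Phi'$ and $\phi_1(y)=\phi_0(y-\mu)$. Since $0<-(\log\Phi)''<1$, we have $\mu\le\ell'\le N\mu$.

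As $y\to\infty$, the Mills ratio estimate gives
$$\log\phi_0(y)=-\tfrac12Ly^2-(L-1)\log y+O(1),\qquad \ell(y)=L\mu y+O(1).$$
With $x=\log(1/\bar p)$, (10) yields $\log w=-x^2/(2L\mu^2)+O(x)$ near $p=1$. Near $p=0$, the same holds with $N-L+1$ in place of $L$. The profile is therefore lognormal, with $\kappa=1/(2L^*\mu^2)$ and $L^*=\max(L,N-L+1)$. Hence
$$D^{\rm cal}(K)\asymp K^{-2N}\exp\!\big(4(N-1)\mu\sqrt{NL^*\log K}\,\big).$$

No team has more than $K^N$ joint cells, so calibration costs only a subpolynomial factor here. The shrinkage is moved to extreme priors, where it hardly affects the decision. The factor is smallest for the majority rule. Its growth with $N$ also shows that this regime is relevant only at very high resolution.

### C. Gaussian Likelihoods, Many Voters

The opposite order of limits behaves differently. Fix $K$, take unit costs and the majority rule, and let odd $N\to\infty$. Put
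$$\nu=-\tfrac12\big(\log[\Phi(1-\Phi)]\big)'(\mu/2)>0,\qquad B_N=\frac{\phi_0(\mu/2)}{\nu N}.$$
At $y=\mu/2+t/N$, locally uniformly in $t$,
$$\frac{\phi_0(y)}{\phi_0(\mu/2)}\to e^{-\nu t},\qquad\frac{\phi_1(y)}{\phi_0(\mu/2)}\to e^{\nu t},\qquad\frac{\ell'(y)}N\to2\nu .$$
By (10), $w(p)/B_N\to\frac12(p(1-p))^{-3/2}\ge4$. Bounded convergence gives $\int(4-w/B_N)_+\to0$. Thus $d(p,a)/B_N\ge2(p-a)^2-o(1)$, uniformly in $p$ and $a$.

Log-concavity of $\phi_0$ gives $\max R=\int_{\mu/2}^\infty\phi_0\le(1+o(1))B_N$. By (3), for any weights,
$$\liminf_{N\to\infty}\frac{D^{\rm cal}(K)}{\max R}\ge\frac1{6K^4}.$$
The excess risk of a calibrated team remains a fixed fraction of its Bayes risk, however many agents vote.

## V. Regular Quantizers and Large Teams

We now hold the test fixed while the number $N$ of agents in the pool grows, as when a fixed jury consults a growing panel about the prior. Assume that $w$ is positive and continuous on $[0,1]$, so that $d(p,a)\asymp(p-a)^2$. Let $D^{\rm reg}(N,K)$ be the infimum of the MBRE over calibrated regular teams with equal weights.

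For nonnegative $g$ in the Sobolev space $H_0^1(0,1)$, define
$$\mathcal A(g)=\int_0^1\sqrt{f/g},\qquad\mathcal E(g)=\int_0^1\frac{w\,g'^2}{f},\qquad C^*=\frac1{288}\inf_{g\ne0}\mathcal A(g)^4\,\mathcal E(g).$$
The product $\mathcal A^4\mathcal E$ is invariant under scaling of $g$.

We use Zador's theorem [13, Thm. 6.2]: for a compactly supported density $\phi$, the least $K$-level mean squared error is asymptotic to $(\int\phi^{1/3})^3/(12K^2)$. For continuous $\gamma>0$ and $S(p)=\int_0^p\sqrt\gamma$, a change of variable gives
$$\inf_q\mathbb E\big(S(P)-S(q(P))\big)^2\sim\frac1{12K^2}\Big(\int_0^1(f\gamma)^{1/3}\Big)^3. \tag{11}$$

**Theorem 6.** *Let $K\to\infty$, with $N=N(K)$ arbitrary.*

1. *Every sequence of calibrated teams, with any weights and any cells, has $\liminf K^4D\ge C^*$.*
2. *If $N/K\to\infty$, then $K^4D^{\rm reg}(N,K)\to C^*$.*
3. *$D^{\rm reg}(N,K)/D^{\rm id}(N(K-1)+1)\to1$ if and only if $N/K\to0$.*

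*Proof.* *Part 1.* Pass to a subsequence along which $K^4D$ converges to its lower limit, which we may assume finite. The functions $g_K=12K^2G$ have $g_K'=12K^2(\bar q-p)f$, so they are bounded in $H_0^1$. Along a further subsequence, they converge weakly and uniformly to some $g\ge0$.

Given $\eta>0$, choose $\zeta>0$ such that $d(p,a)\ge\frac{1-\eta}2w(p)(p-a)^2$ whenever $|p-a|\le\zeta$. The set where $|\bar q-p|>\zeta$ has measure $O(K^{-4})$. Setting $g_K'$ to zero on this set does not change its weak limit. Weak lower semicontinuity, followed by $\eta\downarrow0$, gives
$$\lim K^4D\ge\mathcal E(g)/288 .$$

It remains to show that $\mathcal A(g)\le1$. For continuous $\gamma>0$, (2) and Cauchy–Schwarz give
$$\int_0^1G\gamma=\sum_iu_i\,\mathbb E\Big[(P-Q_i)\int_{Q_i}^P\gamma\Big]\ge\sum_iu_i\,\mathbb E\big(S(P)-S(Q_i)\big)^2 .$$
By (11), $\int g\gamma\ge(\int(f\gamma)^{1/3})^3$. Taking $\gamma=\sqrt f\,(g+\eta)^{-3/2}$ yields $\mathcal A(g+\eta)\ge\mathcal A(g+\eta)^3$. Now let $\eta\downarrow0$.

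*Construction.* Consider functions $k=k_0+\eta\,p(1-p)$, where $\eta>0$ and $k_0\ge0$ is smooth with compact support in $(0,1)$. The infimum defining $C^*$ may be restricted to $g=fk$. Indeed, approximate $g/f$ by such $k_0$ in $H_0^1$, use dominated convergence for $\mathcal A$, and then let $\eta\downarrow0$.

Scale $k$ so that $\int k^{-1/2}=1$, and let $T$ be the inverse of $p\mapsto\int_0^pk^{-1/2}$. On $(0,1)$,
$$T'=\sqrt{k(T)},\qquad T''=\tfrac12k'(T).$$
Extend $T$ by constants outside $[0,1]$. Its derivative is then Lipschitz on $\mathbb R$.

Let $M=N(K-1)+1$. For $1\le n<M$, give the boundary $T(n/M)$ to Agent $n \bmod N$, and let all agents report centroids. Suppose that $p=T(x)$ with $(n-1)/M\le x<n/M$, and put $x_n=(n-\frac12)/M$. The agents' cells containing $p$ have endpoints $T(j/M)$ and $T((j+N)/M)$, for $j=n-N,\dots,n-1$. The average of their midpoints is
$$\frac1{2N}\sum_{j=n-N}^{n+N-1}T(j/M).$$
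The arguments $j/M$ are symmetric about $x_n$, with mean square offset $(4N^2-1)/(12M^2)$. The centroid of a cell of length $\Delta$ exceeds its midpoint by $\Delta^2f'/(12f)+o(\Delta^2)$. Consequently, uniformly in $p$ and $N$,
$$\bar q(p)=T(x_n)+O(K^{-2}). \tag{12}$$
If $N\to\infty$, then for each fixed $p\in(0,1)$,
$$K^2\big(\bar q(p)-T(x_n)\big)\to\frac{k'}{12}+\frac{kf'}{12f}=\frac{g'}{12f}. \tag{13}$$

*Part 2.* If $N/K\to\infty$, then $T(x_n)-p=O(1/M)=o(K^{-2})$. By (12), (13), and dominated convergence, $K^4D\to\mathcal E(g)/288$. Here $\mathcal A(g)=1$. Take the infimum over $k$ and use Part 1.

*Part 3.* Suppose first that $N/K\to0$. The error term in (12) is then $o(1/M)$, and a Riemann sum gives
$$M^2D\to\frac1{24}\int_0^1wfk.$$
Approximating a multiple of $(wf)^{-2/3}$ by admissible $k$ shows that
$$\limsup M^2D^{\rm reg}\le\frac1{24}\Big(\int_0^1(wf)^{1/3}\Big)^3.$$

The same constant is a lower bound for $\liminf M^2D^{\rm id}(M)$. To see this, add a fixed fine grid to the codebook, which costs $O(1)$ levels and cannot increase the MBRE. Each $p$ is best represented by an adjacent code point $a$. For such points, $d(p,a)\ge\frac{1-\eta}2(S(p)-S(a))^2$ with $\gamma=w$, and (11) applies. Finally, a regular team has at most $M$ joint cells, so $D^{\rm reg}\ge D^{\rm id}(M)$. The ratio therefore tends to one.

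Conversely, suppose that $N/K$ stays bounded away from zero along a subsequence, and that calibrated regular teams achieve $D/D^{\rm id}(M)\to1$. Let $\hat P$ be the centroid of the joint cell containing $P$. Since $d(p,a)+R(p)$ is affine in $p$,
$$D=\mathbb E\,d(P,\hat P)+\mathbb E\,d(\hat P,\bar Q).$$
The first term is at least $D^{\rm id}(M)$. Hence $\mathbb E(P-\hat P)^2=O(K^{-4})$ and $\mathbb E(\hat P-\bar Q)^2=o(K^{-4})$. But then (3) gives
$$V_K\le\mathbb E(P-\hat P)^2+\mathbb E[(\hat P-\bar Q)(\hat P-\mathbb EP)]=o(K^{-2}),$$
which contradicts (11). ∎

The constant can be computed when $w$ is constant. This occurs, for example, for one voter with unit costs and likelihoods $2(1-y)$ and $2y$ on $[0,1]$, where $R(p)=p(1-p)$.

**Theorem 7.** *If $P$ is uniform and $w$ is constant, then $C^*=2\pi^2w/243$. The best calibrated team of unrestricted size is therefore worth $\big(\frac9{4\pi}+o(1)\big)K^2$ identical levels.*

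*Proof.* Take $w=1$, and scale $g$ so that $\max g=1$. Since $g$ rises from $0$ to $1$ and returns, Cauchy–Schwarz gives
$$\sqrt{\mathcal E\,(\mathcal A-1)}\ge\int_0^1|g'|\sqrt{g^{-1/2}-1}\ \ge\ 2\int_0^1\sqrt{y^{-1/2}-1}\,dy=\frac\pi2 .$$
Thus
$$\mathcal A^4\mathcal E\ge\frac{\pi^2}4\cdot\frac{\mathcal A^4}{\mathcal A-1}\ge\frac{64\pi^2}{27},$$
where the last step is an equality at $\mathcal A=4/3$.

Now solve $g'=\frac{3\pi}2\sqrt{g^{-1/2}-1}$ with $g(0)=0$. Since $\int_0^1(y^{-1/2}-1)^{-1/2}dy=3\pi/4$, the solution reaches $1$ at $p=\frac12$. Its symmetric extension has $\mathcal E=3\pi^2/4$ and $\mathcal A=4/3$, so the bound is attained. Equating $C^*K^{-4}$ with $D^{\rm id}(M)=w/(24M^2)$ gives the number of levels. ∎

## VI. Conclusion

We have determined how much a team gains from diverse quantization of prior probabilities when every agent reports the probability that its category actually carries. For a test with positive continuous curvature and interval categories, calibration is asymptotically free exactly when the team is small compared with the number of categories. With arbitrary categories, a fixed team does polynomially better than the $N(K-1)+1$ equivalence. Its performance is set by a balance between the number of ways the categories overlap and the shrinkage that their width produces.

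Theorem 5 determines orders but not leading constants. In its three light-tailed regimes, the matching upper bounds have been proved only for uniformly distributed priors. The constants for fixed $N$, and those upper bounds for other ensembles, remain open.
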